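# The Price of Feedback in Spectral Feature Forecasting

Claude

*Autonomous unpublished manuscript*

| Precision $D$ | Best possible $\log(1/\text{error})$ | Attained by |
|---|---|---|
| $D\le\sqrt{K\log K}$ | $\Theta(D)$ | Spectrum with a leverage schedule |
| $\sqrt{K\log K}\le D\le K^6$ | $\Theta(\sqrt{K\log K})$ | Spectrum with a leverage schedule |
| $K^6\le D\le e^K$ | $\Theta(\sqrt{K\log D})$ | multiscale warm-up |
| $D\ge e^K$ | $\Theta(K)$ | multiscale warm-up |
| $D=\infty$ | $(1+o(1))\,K\log(1/\vartheta)$ | Taylor coefficients at $t=0$ |

**Table 1.** What $K$ network evaluations, each accurate to $e^{-D}$, can achieve when the features are analytic along the reference trajectory and the denoiser is Lipschitz. The lower bounds hold for all deterministic samplers. The number $\vartheta$ is a conformal invariant of the Bernstein ellipse.

## Abstract

Spectrum accelerates diffusion sampling by fitting Chebyshev polynomials to cached features and forecasting the skipped ones. Its error bound treats the cache as exact samples of an analytic function. During sampling, however, each cached feature is computed at a state produced by earlier forecasts. We determine the cost of this feedback. For analytic features and a Lipschitz denoiser, the minimax error with $K$ evaluations of accuracy $e^{-D}$ is
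$$\exp\!\big(-\Theta(\min\{K,\ \sqrt{K\log D},\ D\})\big)$$
in every dimension. The middle term is absent without feedback. At polylogarithmic precision, error $\epsilon$ therefore takes $\Theta(\log^2(1/\epsilon)/\log\log(1/\epsilon))$ evaluations. The lower bound covers adaptive, nonlinear samplers that may revisit earlier times, and it assumes no stability. Spectrum attains it in one pass with a suitable precomputed schedule, improving on the $O(\log^2(1/\epsilon))$ guarantee of Picard collocation. With exact evaluations at unrestricted times, the convergence becomes geometric. We find its exact base and show that a purely local Taylor method attains it.

## 1. Introduction

The cost of diffusion sampling is dominated by calls to the denoiser. Feature caching makes these calls at a few timesteps and predicts the features in between, by copying [18] or by local Taylor expansion [14]. Han et al. [8] proposed Spectrum, which fits the whole cache by Chebyshev ridge regression. For features analytic in a Bernstein ellipse, they bound the forecast error in terms of a geometrically small truncation error, the ridge weight, and the smallest singular value of the design matrix.

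That bound is an *open-loop* statement: it takes the cached values to lie on the analytic curve being forecast. An accelerated sampler does not have such values. It leaves the reference trajectory at its first skipped step. The next evaluation is made at the wrong state, its output enters the cache, and extrapolation amplifies the discrepancy. This raises a question: **how much spectral accuracy survives when a forecaster has to produce its own data?**

The answer depends on the precision of the evaluations, even when that precision is far beyond the target accuracy. Let each evaluation have error at most $e^{-D}$, where $D$ is at least a large multiple of $\log(1/\epsilon)$. We show that the number of evaluations needed for error $\epsilon$ is
$$K\asymp\log(1/\epsilon)+\frac{\log^2(1/\epsilon)}{\log D}.\tag{1}$$
Describing an analytic function to accuracy $\epsilon$ takes order $\log^2(1/\epsilon)$ bits [10]. So, while the second term dominates, Eq. (1) says that an evaluation with $D$ digits contributes on average only order $\log D$ useful bits per channel.

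Our contributions are as follows. **1.** We prove a lower bound for all deterministic samplers, caused by feedback alone. **2.** We give an end-to-end guarantee for Spectrum with no design-matrix quantity left in it. The exponent is optimal up to a constant factor whenever $D$ is polynomial in $K$. **3.** We construct a multiscale warm-up that is optimal at all higher precisions, which completes Table 1. **4.** For exact evaluations, we identify the optimal geometric rate with its sharp constant.

## 2. Related Work

**Feature forecasting.** Successors of Spectrum combine several bases [20], learn the schedule [21], or select evaluation times by posterior variance [11]. RACER [13] uses the disagreement of two forecasts to decide how far to trust them, and bounds the resulting per-step error. These works design particular samplers. We study the smallest final error that any sampler can guarantee.

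**High-accuracy ODE solvers.** The closest earlier result is due to Lee, Song and Vempala [12, Theorem 2.3]. They assume a Lipschitz field and a velocity that is close to a low-degree polynomial along the true solution. For analytic velocities, their Picard collocation takes $O(\log(1/\epsilon))$ sweeps over $O(\log(1/\epsilon))$ nodes. Gatmiry, Chen and Salim [7] and Becker et al. [2] build diffusion samplers on this method. The latter also prove matching bounds for Gaussian targets within a class of oblivious linear samplers. Our results show how much of the extra logarithm in [12] is unavoidable.

**Lower bounds.** Information-based complexity has treated initial value problems with finitely smooth fields, where the rates are algebraic; see [3, 9] and their references. Platte, Trefethen and Kuijlaars [17] found a root-exponential barrier for analytic functions, assuming equispaced nodes and a stable method. We assume neither. We know of no earlier lower bound that is superlinear in $\log(1/\epsilon)$ for the class studied here.

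**Borrowed techniques.** Querying when a ridge leverage score is large comes from selective sampling [5], and we count the queries by the standard determinant argument [1]. Conformal re-expansion of a Taylor series is classical, as is the use of Blaschke products to prove optimality for analytic recovery [6, 16]. We also use McShane's Lipschitz extension [15]. The new ingredients are the bound on what one closed-loop query reveals, its summation over time scales, and the matching control of feedback in the upper bounds.

## 3. Method

### 3.1. Feature Forecasting with Feedback

**Denoiser and features.** We identify the forecast feature with the velocity of the sampling ODE, and translate the initial state to the origin. The reference trajectory and its feature are
$$x'(t)=v(x(t),t),\qquad x(0)=0,\qquad h(t)=v(x(t),t),\qquad t\in[0,1].$$
Fix $\rho>1$ and $B,L>0$. Let $\Omega$ be the preimage of the open Bernstein ellipse $E_\rho$ under $t\mapsto2t-1$. It has foci $0$ and $1$ and lies in the disc $|t|<\rho$. Let $\mathcal V$ be the class of continuous fields $v:\mathbb R^F\times[0,1]\to\mathbb R^F$ such that:

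- $v(\cdot,t)$ is $L$-Lipschitz for every $t$;
- $h$ extends holomorphically to $\Omega$, with $\|h\|\le B$ there.

Norms are Euclidean. The second condition is the vector form of the hypothesis in [8, Theorem 3.3]. The first controls the network away from the reference trajectory.

**Samplers.** A sampler makes $K$ queries $(y_j,t_j)\in\mathbb R^F\times[0,1]$ and receives answers $z_j$ with
$$\|z_j-v(y_j,t_j)\|\le e^{-D}.$$
Each query, and the output $\hat x(1)$, may be any Borel function of the earlier answers. The times need not increase. Let $\mathcal E(K,D)$ be the infimum over samplers of the worst-case value of $\|\hat x(1)-x(1)\|$, over $v\in\mathcal V$ and all permitted answers. A sampler is *one-pass* if its times are increasing and fixed in advance.

Throughout, $c,C>0$ and the meaning of "large" depend only on $\rho,B,L$. In particular, they do not depend on $F$. Logarithms are natural.

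### 3.2. From Open Loop to Closed Loop: A Barrier for Every Sampler

**What one evaluation reveals.** An evaluation at $(y,t)$ determines $h(t)$ only up to $L\|y-x(t)\|$. To learn a feature accurately, the sampler must already know its integral accurately. The following theorem measures the cost of this circularity.

**Theorem 3.1 (Feedback barrier).** *Let $K$ be large and $K\le D\le e^{2K}$. Consider a sampler that makes $K$ exact evaluations, all at times in $\{0\}\cup[e^{-D},1]$. There is a field $v\in\mathcal V$, also $L$-Lipschitz in $t$, on which*
$$\|\hat x(1)-x(1)\|\ge\exp\big(-C\sqrt{K\log D}\big).$$

The main difficulty is that an integral can be known far better than its integrand, as in Gauss quadrature. We rule this out by giving the sampler slightly more information than it requested. With that information, any polynomial perturbation it cannot detect can be changed into one of essentially constant sign, whose integral is large.

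It follows that a query at time $t$ reveals only $O(\log(K/t))$ bits. Very early queries reveal more, but only about the leading Taylor coefficients. Summing over the dyadic values of $\log(1/t)$ gives the factor $\log D$.

### 3.3. Leverage-Scheduled Spectral Forecasting

**Fitting and forecasting.** We keep the forecaster of [8]. Its basis row is $\phi(t)=[T_0(2t-1),\dots,T_M(2t-1)]$, where $T_k$ is the Chebyshev polynomial of degree $k$. Let $\Phi$ stack the cached basis rows and let $\mathbf H$ stack the cached features, written as rows. The forecast is $\phi(t)\mathbf C$, where
$$\mathbf A=\Phi^\top\Phi+\lambda\mathbf I,\qquad \mathbf C=\mathbf A^{-1}\Phi^\top\mathbf H.$$
Between evaluations we integrate this polynomial exactly, which needs no network call.

**Scheduling.** We evaluate the network whenever the leverage $\phi(t)\mathbf A^{-1}\phi(t)^\top$ reaches a threshold $\kappa^2$. The leverage does not involve the features, so the schedule can be precomputed. Algorithm 1 states the procedure for a general basis and a known offset $q$, which the warm-up will need.

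> **Algorithm 1: Leverage-scheduled forecaster**
>
> **Input:** interval $[a,b]$, state $\hat x(a)$, basis row $\phi$, offset $q$, ridge weight $\lambda$, threshold $\kappa$.
>
> 1. Set $t=a$, $\mathbf A=\lambda\mathbf I$, $\mathbf C=0$, and start with an empty cache.
> 2. Follow $\hat x'=q+\phi\mathbf C$ until the first time $t\le b$, possibly the current one, with $\phi(t)\mathbf A^{-1}\phi(t)^\top\ge\kappa^2$.
> 3. If there is no such time, integrate up to $b$ and return $\hat x(b)$ and $\mathbf C$.
> 4. Otherwise query $(\hat x(t),t)$ and receive $z$.
> 5. Append $\phi(t)$ to $\Phi$ and $z-q(t)$ to $\mathbf H$. Recompute $\mathbf A$ and $\mathbf C$, and go to step 2.

### 3.4. Analysis and Extensions

**Error analysis.** A larger threshold saves evaluations but amplifies the errors in the cache. The threshold can grow as a power of $M$ while the total amplification stays subexponential.

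**Theorem 3.2 (Closed-loop error of Spectrum).** *For large $M$, run Algorithm 1 on $[0,1]$ from $\hat x(0)=0$, with the Chebyshev row of degree $M$, $q=0$, $\lambda=\rho^{-2M}$ and $\kappa=M^{1/4}$. It makes at most $CM^2/\log M$ evaluations, and for every $v\in\mathcal V$,*
$$\max_{t\in[0,1]}\|\hat x(t)-x(t)\|\le(\rho^{-M}+e^{-D})\exp(CM^{5/6}).$$

**Multiscale warm-up.** Feedback is weak near $t=0$, because the initial state is known exactly. High precision lets a sampler exploit this. We run Algorithm 1 on successive intervals of the form $[s^4,s]$ with $s$ tiny. Each yields $m$ further Taylor coefficients for $O(m^2)$ evaluations, and precision $D$ leaves room for order $\log D$ such intervals.

**Theorem 3.3 (Multiscale warm-up).** *For large $K$ and $D\ge K^6$, there is a linear one-pass sampler with at most $K$ evaluations and error at most $\exp(-c\min\{K,\sqrt{K\log D}\})$.*

**Exact evaluations.** Let $w$ be the conformal map from $\Omega$ onto the unit disc with $w(0)=0$ and $w'(0)>0$. Put $\vartheta=w(1)$. Thus $\log(1/\vartheta)$ is the Green function of the ellipse evaluated at its two foci.

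**Theorem 3.4 (Sharp geometric rate).** *For large $K$,*
$$\vartheta^K\exp\big(-C\sqrt K\log^{3/2}K\big)\le\mathcal E(K,\infty)\le\frac{B\,\vartheta^K}{1-\vartheta}.$$
*The upper bound is approached by linear one-pass samplers whose evaluations all lie arbitrarily close to $t=0$.*

**The minimax law.** Together, these theorems give our main result.

**Theorem 3.5 (Price of feedback).** *For all large $K$ and $D$, including $D=\infty$, and every $F\ge1$,*
$$c\min\{K,\sqrt{K\log D},D\}\le\log\frac1{\mathcal E(K,D)}\le C\min\{K,\sqrt{K\log D},D\}.$$

All proofs are in the supplementary material.

## 4. Comparisons

The comparisons below follow from the theorems. We report no numerical experiments.

### 4.1. Evaluation Counts

| Method | Feedback covered | One pass | Evaluations |
|---|---|---|---|
| Spectrum, as analysed in [8] | no | yes | not determined |
| Picard collocation [12] | yes | no | $O(n^2)$ |
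| Theorem 3.2, with $D\ge Cn$ | yes | yes | $O(n^2/\log n)$ |
| Optimum, for every $D\ge Cn$ | yes | yes | $\Theta(n+n^2/\log D)$ |

**Table 2.** Guarantees for final error $e^{-n}$.

### 4.2. Ablations of the Assumptions

**The effect of feedback.** If $v$ does not depend on the state, Gauss quadrature has error $O(\rho^{-2K})+e^{-D}$ [19, Chapter 19]. The term $\sqrt{K\log D}$ then disappears. Feedback also has a cost at $D=\infty$. Schwarz's lemma, applied to $w^{-1}/\rho$, gives $\vartheta>1/\rho$. So feedback more than doubles the asymptotic number of exact evaluations.

**The effect of the time grid.** Suppose evaluations are exact but confined to a uniform grid of $N$ steps, as in [8]. For every $N\le e^K$, Theorem 3.1 gives error at least $\exp(-C\sqrt{K\log K})$. No choice of basis, regularizer or adaptive schedule restores geometric convergence on such a grid.

**The effect of causality.** All our upper bounds are one-pass, while the lower bounds allow queries in any order. Revisiting earlier times can therefore improve the exponent by at most a constant factor.

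**Local versus global.** At polynomial precision, the global fit advocated in [8] has an optimal exponent up to a constant factor. At infinite precision, local data continued by a conformal map are optimal even in the constant.

## 5. Conclusion

We determined the accuracy available to a feature forecaster whose cache depends on its own predictions. At polynomial precision, feedback reduces geometric convergence to $\exp(-\Theta(\sqrt{K\log K}))$, and a suitably scheduled Spectrum achieves this rate.

The results are asymptotic and worst-case, so they do not rank methods at 10 or 14 evaluations. The upper bounds use freely chosen times and exact arithmetic outside the network. The lower bounds concern deterministic samplers, and their hard fields are not claimed to come from exact scores. Randomized samplers and sharp constants at finite precision remain open.

---

# Supplementary Material

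## A. Proofs

Write $\|f\|_I$ for the supremum norm on an interval $I$. We use two classical facts about a polynomial $f$ of degree at most $n$ [4].

**Markov's inequality.** $\|f'\|_{[0,t]}\le2n^2t^{-1}\|f\|_{[0,t]}$.

**Coefficient bound.** If $a$ is the vector of monomial coefficients of $f$ and $0<\xi\le1$, then
$$\|a\|_2\le\max_{|z|=1}|f(z)|\le(8/\xi)^n\|f\|_{[1-\xi,1]}.\tag{2}$$
The first inequality follows from Parseval's identity. The second follows from Bernstein's lemma, which says that $|f|\le\varrho^n\|f\|_I$ inside the Bernstein ellipse of parameter $\varrho$ around $I$. For $I=[1-\xi,1]$ and $\varrho=8/\xi$, that ellipse contains the unit circle.

### A.1. Proof of Theorem 3.1

It suffices to treat $F=1$, since a scalar field can act on the first coordinate. Put
$$d=K^2,\qquad\gamma=K^{-40},\qquad\ell=\log(1/\gamma).$$
Let $\Pi$ be the space of real polynomials of degree at most $d$ that vanish at $0$. Let $\|f\|_0$ be the root mean square over $\theta\in[0,2\pi]$ of
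$$f\big(\tfrac12+\tfrac14(\rho e^{i\theta}+\rho^{-1}e^{-i\theta})\big).$$
This is a trigonometric polynomial of degree at most $d$, and its argument traces $\partial\Omega$. Hence
$$\|f\|_0\le\sup_\Omega|f|\le\sqrt{2d+1}\,\|f\|_0.$$

Given times $t_1,\dots,t_K$, define quadratic forms on $\Pi$ by $Q_0^\circ(f)=\gamma^{-2}\|f\|_0^2$ and the recursion
$$r_j(t)=\max_{Q_j^\circ(f)\le1}\Big|\int_0^tf\Big|,\qquad\sigma_j=\gamma^{1/2}r_{j-1}(t_j),\qquad Q_j^\circ(f)=Q_{j-1}^\circ(f)+\frac{f(t_j)^2}{\sigma_j^2}.\tag{3}$$
If $t_j=0$, then $\sigma_j=0$ and the last term is omitted.

#### Step 1: Reduction to the recursion

**Lemma A.1.** *For every sampler with $K$ exact evaluations, there is a field $v\in\mathcal V$, also $L$-Lipschitz in $t$, on which its error is at least $r_K(1)/2$. Here $r_K$ is computed from the times the sampler queries on $v$.*

*Proof.* Draw $h\in\Pi$ with density proportional to $\exp(-Q_0^\circ/2)$, and put $x(t)=\int_0^th$. Give the $(y,t)$-plane the metric $\Delta=|y-y'|+|t-t'|$. At the query $X_j=(y_j,t_j)$, form
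$$\tilde z_j=h(t_j)+\sigma_j\xi_j,$$
where the $\xi_j$ are independent standard Gaussians. Answer with the point $z_j$ nearest to $\tilde z_j$ in
$$\bigcap_{i<j}\big[z_i-L\Delta(X_i,X_j),\ z_i+L\Delta(X_i,X_j)\big].$$
By induction the earlier answers are $L$-Lipschitz. So these intervals meet pairwise, and their intersection is nonempty.

Both $X_j$ and $\sigma_j$ are functions of $\tilde z_1,\dots,\tilde z_{j-1}$. By Bayes' formula, the law of $h$ given $\tilde z_1,\dots,\tilde z_j$ is Gaussian with precision form $Q_j^\circ$. Under this law, $x(t)$ has standard deviation $r_j(t)$. We therefore have the following bounds.

- For each $j$, the event $|y_j-x(t_j)|<K^{-2}r_{j-1}(t_j)$ has probability at most $K^{-2}$.
- For each $j$, the event $|\xi_j|>K$ has probability at most $K^{-2}$.
- The event $\sup_\Omega|h|>1/K$ has probability at most $K^2(2d+1)d\gamma^2$, since $\mathbb E\|h\|_0^2=d\gamma^2$.
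- The event $|\hat x(1)-x(1)|<r_K(1)/2$ has probability at most $1/\sqrt{2\pi}$.

For large $K$, some outcome avoids all these events. Fix it, and define
$$v_\pm(y,t)=h(t)\pm\tfrac L2|y-x(t)|.$$
Cauchy's estimate gives $|h'|\le C/K$ on $[0,1]$, so $v_\pm$ are $L$-Lipschitz for $\Delta$. Also $|\tilde z_j-h(t_j)|\le K^{-17}|y_j-x(t_j)|$, so $v_-(X_j)\le\tilde z_j\le v_+(X_j)$.

The same two bounds hold for $z_j$, by induction. Indeed, if $z_j>\tilde z_j$, then for some $i<j$,
$$z_j=z_i-L\Delta(X_i,X_j)\le v_+(X_i)-L\Delta(X_i,X_j)\le v_+(X_j).$$
The case $z_j<\tilde z_j$ is symmetric.

Now set
$$v_0=\min_j\big(z_j+L\Delta(\cdot,X_j)\big),\qquad v=\max\{v_-,\min\{v_0,v_+\}\}.$$
This field is $L$-Lipschitz for $\Delta$, with $v(X_j)=z_j$ and $v(x(t),t)=h(t)$. Its reference trajectory is therefore $x$, and $v\in\mathcal V$. On $v$, the sampler reproduces the chosen run. ∎

From now on the times are fixed, and we bound $r_K(1)$ from below.

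#### Step 2: Removing cancellation from the integral

For $t_j>0$, put $\eta_j=\gamma t_j^2$ and
$$\|f\|_j^2=\sum_{k\ge0}\big(\eta_j^kf^{(k)}(t_j)/k!\big)^2.$$
This is the mean of $|f|^2$ on the circle $|z-t_j|=\eta_j$. It is at least $f(t_j)^2$.

**Lemma A.2.** *For $f\in\Pi$ and $t\in(0,1]$, there is $\tilde f\in\Pi$ such that:*

1. *$\|\tilde f\|_j\le\|f\|_j$ for $j=0$ and for every $j$ with $t_j>0$;*
2. *$\tilde f$ vanishes at every zero of $f$ in $[0,\gamma t]$;*
3. *$\big|\int_0^t\tilde f\big|\ge\gamma^{3/2}t^2\|f\|_{[0,t]}$.*

*Proof.* Assume $f\ne0$. We first show that, for a zero $\beta\in(0,1]$ of $f$,
$$\Big\|\frac f{\,\cdot-\beta}\Big\|_j\le\frac{4d}{\gamma\beta^2}\,\|f\|_j.\tag{4}$$
For $j=0$, this holds for large $K$ because $\partial\Omega$ has positive distance from $[0,1]$.

For $j\ge1$, write $f(t_j+\eta_jz)=\sum_ka_kz^k$ and $\beta'=(\beta-t_j)/\eta_j$. The $k$-th coefficient of the quotient by $z-\beta'$ is $\sum_{i\ge1}\beta'^{\,i-1}a_{k+i}$. If $\beta'\ne0$, it also equals $-\sum_{i=0}^k\beta'^{-i-1}a_{k-i}$. Use the first formula when $|\beta'|\le1$ and the second otherwise. Each combines at most $d$ truncated shifts of $a$. So the left side of (4) is at most
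$$\frac{d\,\|f\|_j}{\max\{\eta_j,|\beta-t_j|\}}.$$
If $t_j\ge\beta/2$, then $\eta_j\ge\gamma\beta^2/4$. Otherwise $|\beta-t_j|\ge\beta/2$. This proves (4).

Let $t_*=t/(16d^2)$, which exceeds $\gamma t$. List the sign changes of $f$ in $(t_*,t)$ as $\beta_1<\beta_2<\cdots$. If their number is odd, append the point $2t$. Define
$$\psi(s)=\prod_i\frac{s-\beta_{2i}}{s-\beta_{2i-1}},\qquad g=f\psi.$$
Then $g\in\Pi$. It keeps the zeros of $f$ in $[0,t_*]$ and does not change sign on $[t_*,t]$.

The zeros and poles of $\psi$ interlace, so
$$\psi(s)=1-\sum_i\frac{\alpha_i}{s-\beta_{2i-1}},\qquad\frac1{\psi(s)}=1+\sum_i\frac{\alpha_i'}{s-\beta_{2i}},$$
with $\alpha_i,\alpha_i'>0$. Expanding at infinity gives
$$\sum_i\alpha_i=\sum_i\alpha_i'=\sum_i(\beta_{2i}-\beta_{2i-1})\le2t.$$
By (4),
$$\|g\|_j\le\Big(1+2t\cdot\frac{4d}{\gamma t_*^2}\Big)\|f\|_j\le\frac{2049\,d^5}{\gamma t}\|f\|_j.\tag{5}$$

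Let $s_*$ maximize $|f|$ on $[0,t]$. By Markov's inequality, every $\beta_i$ is at distance at least $t/(2d^2)$ from $s_*$. Hence $|1/\psi(s_*)|\le5d^2$, and
$$G:=\|g\|_{[0,t]}\ge\|f\|_{[0,t]}/(5d^2).$$
Markov's inequality also gives $\int_0^t|g|\ge tG/(4d^2)$. Since $g$ has one sign on $[t_*,t]$,
$$\Big|\int_0^tg\Big|\ge\int_0^t|g|-2t_*G\ge\frac{tG}{8d^2}\ge\frac{t\,\|f\|_{[0,t]}}{40d^4}.$$
Let $\tilde f$ be $g$ divided by the constant in (5). The lemma follows because $40\cdot2049\,d^9\le\gamma^{-1/2}$ for large $K$. ∎

#### Step 3: The information in one query

We use a formulation that will also serve for Theorem 3.4. Let $K\le D\le e^{2K}$. Suppose the queries are divided into *free* and *charged* ones, and that $\omega\in\Pi$ has degree at most $d/2$. Assume:

- **(H1)** Every charged time is at least $e^{-D}$.
- **(H2)** $\omega$ vanishes at the free times, and $\sup_\Omega|\omega|\le K$.
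- **(H3)** If $t$ is a charged time or $t=1$, then all free times are at most $\gamma t$. Moreover $\omega(t)\ne0$, and $\frac12\le|\omega(z)/\omega(t)|\le2$ for complex $z$ with $|z-t|\le t/K^2$.

Let $\Pi_*\subseteq\Pi$ consist of the polynomials vanishing at all free times. On $\Pi_*$, define $Q_0=Q_0^\circ$ and
$$R_j(t)=\max_{f\in\Pi_*,\ Q_j(f)\le1}\|f\|_{[0,t]},\qquad\bar\sigma_j=(\gamma t_j)^2R_{j-1}(t_j),\qquad Q_j=Q_{j-1}+\bar\sigma_j^{-2}\|\cdot\|_j^2.$$
For a free query, set $Q_j=Q_{j-1}$ instead.

We claim that $Q_j^\circ\le Q_j$ on $\Pi_*$, and that
$$r_j(t)\ge\gamma^{3/2}t^2R_j(t)\quad\text{whenever $t$ is a charged time or $t=1$.}\tag{6}$$
For a given $j$, the first claim implies (6) by Lemma A.2, since (H3) keeps $\tilde f$ in $\Pi_*$. If query $j+1$ is charged, (6) gives $\sigma_{j+1}\ge\bar\sigma_{j+1}$, which proves the first claim for $j+1$. If it is free, neither form changes on $\Pi_*$. Both claims follow by induction.

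**Lemma A.3.** *Let query $j$ be charged. Let $Q'$ be a quadratic form on a subspace $V\subseteq\Pi_*$, with $Q'\ge Q_{j-1}$ on $V$. In any basis of $V$,*
$$\det\big(Q'+\bar\sigma_j^{-2}\|\cdot\|_j^2\big)\le(\gamma t_j)^{-12}\det Q'.$$

*Proof.* Put $u=\gamma t_j$ and $\Lambda_k(f)=\bar\sigma_j^{-1}\eta_j^kf^{(k)}(t_j)/k!$. If $Q'(f)\le1$, then $\|f\|_{[0,t_j]}\le R_{j-1}(t_j)$. Applying Markov's inequality $k$ times gives
$$|\Lambda_k(f)|\le u^{-2}(2d^2u)^k\le u^{k/2-2}.$$
The ratio of the two determinants is $\det(\mathbf I+\mathbf G)$, where $\mathbf G$ is the Gram matrix of the $\Lambda_k$ in the inner product dual to $Q'$. By Hadamard's inequality, it is at most
$$\prod_{k\ge0}(1+u^{k-4})\le32\,u^{-10}e^{u/(1-u)}\le u^{-12}.\qquad∎$$

#### Step 4: Summing over scales

**Proposition A.4.** *Assume (H1)–(H3), and put $n=\sqrt{K\log D}$. There is a real polynomial $f$ of degree at most $Cn$, whose coefficient vector has norm $1$, such that*
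$$r_K(1)\ge e^{-Cn}\|\omega f\|_{[0,1]}.$$

*Proof.* In this proof, $j$ ranges over charged queries. Put
$$a_j=\log(1/t_j),\qquad W(A)=6\sum_{a_j<A}(\ell+a_j).$$
For an integer $p\ge0$, let $\mathsf S(A,p)$ be the statement
$$\bar\sigma_j\ge|\omega(t_j)|\,t_j^p\quad\text{for all $j$ with $a_j\ge A$.}$$

*A volume bound.* Suppose $\mathsf S(A,p)$ holds, and let $m\ge1$ be an integer with $p+m\le d/2$. We claim that some $f\in\operatorname{span}\{t^p,\dots,t^{p+m-1}\}$ with unit coefficient vector satisfies
$$Q_K(\omega f)^{1/2}\le\gamma^{-2}\rho^{p+m}e^{W(A)/m}.\tag{7}$$

Let $V\subseteq\Pi_*$ have the basis $\omega t^k$, for $p\le k<p+m$. On $V$, start from the form
$$Q'=Q_0+\sum_{a_j\ge A}\bar\sigma_j^{-2}\|\cdot\|_j^2.$$
By (H3), $\|\omega t^k\|_j\le2|\omega(t_j)|\,t_j^k(1+\gamma)^d\le4|\omega(t_j)|\,t_j^p$. By (H2) and $\mathsf S(A,p)$, every diagonal entry of $Q'$ is therefore at most
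$$K^2\gamma^{-2}\rho^{2(p+m)}+16K\le\gamma^{-4}\rho^{2(p+m)}.$$
Hadamard's inequality bounds $\det Q'$ by the $m$-th power of this number.

Now add the terms with $a_j<A$, in the order in which they were queried. Just before term $j$ is added, the current form dominates $Q_{j-1}$. By Lemma A.3, the determinant grows in total by a factor of at most $e^{2W(A)}$. The final form is $Q_K$. A unit eigenvector for its smallest eigenvalue gives (7).

*Passing to a coarser scale.* Let $A'\ge\ell$ and $a_j\ge A'$, so that $t_j\le\gamma$. Apply (2) to $s\mapsto f(t_js)$ with $\xi=K^{-2}$, and use (H3). This gives
$$\|\omega f\|_{[0,t_j]}\ge\tfrac12|\omega(t_j)|\,\big(t_j/(8K^2)\big)^{p+m}.$$
Since $Q_{j-1}\le Q_K$, inequality (7) yields
$$\bar\sigma_j\ge\tfrac12\gamma^4t_j^2\,|\omega(t_j)|\,\big(t_j/(8\rho K^2)\big)^{p+m}e^{-W(A)/m}.$$
We have $\gamma^4/2\ge t_j^5$ and $8\rho K^2\le e^\ell$. Also $e^{-y}\ge t_j^{y/A'}$ for $y\ge0$. Therefore $\mathsf S(A,p)$ implies $\mathsf S(A',p')$, where
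$$p'=\Big\lceil7+(p+m)\Big(1+\frac\ell{A'}\Big)+\frac{W(A)}{mA'}\Big\rceil.\tag{8}$$

*Iteration.* Let $A_b=2^b\ell$, and let $J$ be the least index with $A_J>D$. Then $J\le2\log D\le4K$. By (H1), $\mathsf S(A_J,0)$ holds vacuously. Put $p_J=0$ and $\nu_b=W(A_{b+1})/A_b$.

For $b=J-1,\dots,0$, define $p_b$ by (8) with
$$A=A_{b+1},\qquad A'=A_b,\qquad p=p_{b+1},\qquad m=\lfloor\sqrt{\nu_b}\rfloor+1.$$
Then
$$p_b\le(1+2^{-b})\,p_{b+1}+3\sqrt{\nu_b}+10.$$

Query $j$ contributes $6(\ell+a_j)/A_b$ to $\nu_b$ when $a_j<2A_b$, and nothing otherwise. For such $b$ we have $A_b\ge(\ell+a_j)/3$. Summing the geometric series shows that $\sum_b\nu_b\le36K$. Since $\prod_{b\ge0}(1+2^{-b})\le e^2<8$, the Cauchy–Schwarz inequality gives
$$\max_bp_b\le8\big(3\sqrt{36KJ}+10J\big)\le Cn.$$
All the values of $p+m$ are $O(K)$, hence at most $d/2$. So every use of (8) is valid, and $\mathsf S(\ell,p_0)$ holds.

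*The coarsest scale.* Apply (7) with $A=\ell$, $p=p_0$ and $m=\lceil\sqrt{K\ell}\rceil$. Here $W(\ell)\le12K\ell$, and $\ell\le40\log D$. We obtain $f$ of degree at most $Cn$ with $Q_K(\omega f)^{1/2}\le e^{Cn}$. Inequality (6) at $t=1$ finishes the proof. ∎

**Completion of the proof of Theorem 3.1.** Take the field and the times from Lemma A.1. Declare the queries at time $0$ free and all others charged, and let $\omega(z)=z$. Then (H1)–(H3) hold. For the polynomial $f$ of Proposition A.4, inequality (2) with $\xi=1$ gives $\|\omega f\|_{[0,1]}\ge8^{-Cn-1}$. Hence $r_K(1)/2\ge\exp(-C\sqrt{K\log D})$. ∎

### A.2. Proof of Theorem 3.2

Write $u(t)=\|\hat x(t)-x(t)\|$.

**Lemma A.5.** *Run Algorithm 1 with continuous $q$ and $\phi:[a,b]\to[-1,1]^m$, with $0<\lambda\le1$ and $\kappa\ge e$. It is one-pass, and its number of evaluations satisfies*
$$n\le m\log(m/\lambda)/\log\kappa.$$
*Suppose that some $\mathbf C^*$ and some $\varepsilon\ge e^{-D}$ satisfy $\|h-q-\phi\mathbf C^*\|\le\varepsilon$ on $[a,b]$ and $\sqrt\lambda\,\|\mathbf C^*\|_{\rm F}\le\varepsilon$. For any $\mu>0$, put*
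$$\Gamma=\big(3\sqrt{n+1}\,\varepsilon+\mu u(a)\big)\exp\big(\mu\kappa(b-a)+nL^2/\mu^2\big).$$
*Then, throughout $[a,b]$, we have $u\le\Gamma/\mu$, and the final coefficients satisfy $\|\phi(\mathbf C-\mathbf C^*)\|\le\kappa\Gamma$.*

*Proof.* Just after an evaluation, the leverage at that time is below $1$. So the evaluation times increase strictly.

Each evaluation multiplies $\det\mathbf A$ by at least $1+\kappa^2$. After $k$ evaluations, $\operatorname{tr}\mathbf A\le m(\lambda+k)$. Therefore
$$\kappa^{2k}\le(1+k/\lambda)^m\le(m/\lambda)^m(1+k/m)^m\le(m/\lambda)^m\kappa^k.$$
This proves termination and the bound on $n$.

Let $\mathbf E=\mathbf H-\Phi\mathbf C^*$. Its $j$-th row has norm at most $2\varepsilon+Lu(t_j)$. We have
$$\mathbf A^{1/2}(\mathbf C-\mathbf C^*)=\mathbf A^{-1/2}\big[\Phi^\top\ \ \sqrt\lambda\,\mathbf I\big]\begin{bmatrix}\mathbf E\\-\sqrt\lambda\,\mathbf C^*\end{bmatrix},$$
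and $\mathbf A^{-1/2}[\Phi^\top\ \sqrt\lambda\,\mathbf I]$ has orthonormal rows. So at time $t$,
$$\|\mathbf A^{1/2}(\mathbf C-\mathbf C^*)\|_{\rm F}^2\le S(t):=(1+8n)\varepsilon^2+2L^2\sum_{t_j\le t}u(t_j)^2.\tag{9}$$

Between evaluations the leverage is below $\kappa^2$. Hence $u'\le\kappa\sqrt S+\varepsilon\le2\kappa\sqrt S$ almost everywhere. Let $Y=S+\mu^2u^2$. Between evaluations,
$$Y'\le4\mu^2\kappa\,u\sqrt S\le2\mu\kappa Y.$$
At an evaluation, $Y$ grows by a factor of at most $1+2L^2/\mu^2$. It starts from $(1+8n)\varepsilon^2+\mu^2u(a)^2$. Thus $Y\le\Gamma^2$ throughout, which bounds $u$.

Finally, $\mathbf A$ only increases. So the leverage for the final $\mathbf A$ is at most $\kappa^2$ on all of $[a,b]$, and (9) gives the last claim. ∎

For Theorem 3.2, let $\mathbf C^*$ hold the first $M+1$ Chebyshev coefficients of $h$. The $k$-th coefficient has norm at most $2B\rho^{-k}$, by the scalar bound [19, Chapter 8] applied in each real direction. So Lemma A.5 applies with $\varepsilon=C\rho^{-M}+e^{-D}$, and
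$$n\le\frac{4(M+1)\big(\log(M+1)+2M\log\rho\big)}{\log M}\le\frac{CM^2}{\log M}.$$
Take $\mu=M^{7/12}$. Both $\mu\kappa$ and $nL^2/\mu^2$ are then at most $CM^{5/6}$, which gives the error bound. ∎

### A.3. Proof of Theorem 3.3

Write $h(t)=\sum_kh_kt^k$ near $0$. Cauchy's estimate gives $\|h_k\|\le Br^{-k}$ for some $r\in(0,1)$ depending only on $\rho$. We first record the classical continuation step.

**Lemma A.6.** *Let $q=\sum_{k<P}q_kt^k$ with $\|q_k-h_k\|\le\zeta$ for all $k<P$. Let $\hat a_k$ be the Taylor coefficients of $q\circ w^{-1}$ at $0$, and put $\hat h=\sum_{k<P}\hat a_kw^k$. Then*
$$\Big\|\int_0^1\hat h-x(1)\Big\|\le\frac{B\vartheta^P}{1-\vartheta}+P^2\rho^P\zeta.$$

*Proof.* The Taylor coefficients $a_k$ of $h\circ w^{-1}$ have norm at most $B$. The first $P$ of them do not change if $h$ is replaced by $\sum_{k<P}h_kt^k$. That polynomial is within $P\rho^P\zeta$ of $q$ on $\Omega$, so $\|\hat a_k-a_k\|\le P\rho^P\zeta$ for $k<P$. By symmetry, $w$ is real and increasing on $[0,1]$, so $|w|\le\vartheta$ there. Summing the series gives the bound. ∎

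**Parameters.** Set
$$J=\big\lfloor\min\{K/56,\tfrac14\log D\}\big\rfloor,\qquad m=\big\lfloor\sqrt{K/(56J)}\big\rfloor.$$
Both are at least $1$, and $Jm\le K/56$. Let $s_0=0$ and $s_b=\exp(-4^{J-b}K^2)$ for $1\le b\le J$. Since $s_b\le e^{-K^2}$, any factor $e^{CK}$ is at most $s_b^{-1/4}$ for large $K$.

We start with $q=0$ and $\hat x(0)=0$. After $b\ge1$ phases, with $p=bm$, we will have a polynomial $q$ of degree below $p$ such that
$$\|q_k-h_k\|\le s_b^{\,p-k}\quad(k<p),\qquad u(s_b)\le s_b^{\,p}.\tag{10}$$

**One phase.** Let $0\le b<J$, $p=bm$ and $s=s_{b+1}$, so that $s_b\le s^4$. Let $I$ be the set of integers $k\ge0$ with $p-m\le k\le p+m+1$. Then $|I|\le4m$. Run Algorithm 1 on $[s_b,s]$ with offset $q$ and
$$\phi(t)=\big((t/s)^k\big)_{k\in I},\qquad\lambda=s^{2m+4},\qquad\kappa=s^{-1/2}.$$
By Lemma A.5, this takes at most $8m(2m+5)\le56m^2$ evaluations. All $J$ phases together take at most $K$.

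We check the hypotheses of that lemma with $\varepsilon=s^{p+m+1}$. Let $\mathbf C^*$ have rows $(h_k-q_k)s^k$ for $k\in I$, where $q_k=0$ for $k\ge p$.

- Every row has norm at most $e^{CK}s^p$. So $\|\mathbf C^*\|_{\rm F}\le s^{p-1}$ and $\sqrt\lambda\,\|\mathbf C^*\|_{\rm F}\le\varepsilon$.
- On $[0,s]$, each term of $h-q$ with $k<p-m$ has norm at most $s^{4(p-k)+k}\le s^{p+3m+3}$. The terms with $k\ge p+m+2$ total at most $2B(s/r)^{p+m+2}$. So $\|h-q-\phi\mathbf C^*\|\le\varepsilon$.
- We have $\varepsilon\ge\exp(-4^JK^3)\ge e^{-D}$, because $4^J\le\sqrt D$ and $K^3\le\sqrt D$.

The initial error is $0$ if $b=0$. Otherwise it is at most $s^{4p}\le\varepsilon$.

With $\mu=K$, Lemma A.5 gives $\Gamma\le CK\varepsilon$. Hence $u(s)\le C\varepsilon\le s^{p+m}$, and
$$\|\phi(\mathbf C-\mathbf C^*)\|\le CKs^{p+m+1/2}\quad\text{on }[s/2,s].$$
Apply (2) in the variable $t/s$, with $\xi=1/2$, in each real direction. Every row of $\mathbf C-\mathbf C^*$ then has norm at most $16^KCKs^{p+m+1/2}\le s^{p+m}$.

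For $k\in I$ with $k<p+m$, add $s^{-k}$ times row $k$ of $\mathbf C$ to $q_k$. These coefficients now have error at most $s^{p+m-k}$. For $k<p-m$, the old error is at most $s^{4(p-k)}\le s^{p+m-k}$. So (10) holds for $b+1$.

**Conclusion.** After $J$ phases, we know $P=Jm$ Taylor coefficients to within $e^{-K^2}$, where
$$K\ge P\ge\tfrac12\sqrt{KJ/56}\ge c\min\{K,\sqrt{K\log D}\}.$$
Lemma A.6 gives the stated error. ∎

### A.4. Proof of Theorem 3.4

**Upper bound.** We claim that, for every $k\ge0$ and $\zeta\in(0,1)$, there are $k$ fixed increasing times in $(0,\zeta]$ at which exact evaluations determine $h_0,\dots,h_{k-1}$ to within $\zeta$, uniformly over $\mathcal V$. The case $k=0$ is empty.

Assume the claim for $k$, and let $t$ be small. Apply it with $t^{k+2}$ in place of $\zeta$, and let $q$ be the resulting polynomial of degree below $k$. On $[0,t]$,
$$h(s)=q(s)+h_ks^k+O(t^{k+1}),$$
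where the implied constants depend only on $k,\rho,B,L$. Hence $y=\int_0^tq$ is within $O(t^{k+1})$ of $x(t)$. One more evaluation gives
$$t^{-k}\big(v(y,t)-q(t)\big)=h_k+O(t).$$
Taking $t$ small enough proves the claim for $k+1$.

Now apply Lemma A.6 with $P=K$, and let $\zeta\to0$.

**Lower bound.** Take the field and the times from Lemma A.1, which puts no restriction on the times. One of the $K+1$ intervals $(\gamma^{i+1},\gamma^i]$, for $1\le i\le K+1$, contains no query time. Declare the queries below it free and those above it charged. Then (H1) holds with $D=K^2$, and the separation of times in (H3) holds too.

Since $\partial\Omega$ is analytic, $w(z)/z$ is holomorphic and nonzero near $\overline\Omega$. Its Chebyshev series therefore converges geometrically on $\overline\Omega$. So there is a real polynomial $\chi$ of degree $O(\log K)$ with
$$|z\chi(z)/w(z)-1|\le1/K\quad\text{on }\overline\Omega.$$
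List the free times, padded with zeros, as $\tau_0,\dots,\tau_K$. At least one entry is zero. Define
$$\omega(z)=\chi(z)^{K+1}\prod_{i=0}^K(z-\tau_i)=\big(z\chi(z)\big)^{K+1}\prod_{i=0}^K(1-\tau_i/z).$$
Then $\omega\in\Pi$, and its degree is $O(K\log K)\le d/2$.

On $\partial\Omega$ we have $|w|=1$ and $|\tau_i/z|\le C\gamma$. So $|\omega|\le C$ on $\Omega$, which gives (H2). The same formula gives $|\omega(1)|\ge c\,\vartheta^K$.

Let $t$ be a charged time or $t=1$. On the disc $|z-t|\le t/K^2$, we have $|z-\tau_i|\ge t/2$. Cauchy's estimate gives $|\chi'/\chi|\le C$ there. Thus $|\omega'/\omega|\le CK/t$ on the disc, which proves the rest of (H3).

Proposition A.4 now applies, with $n=\sqrt{2K\log K}$. By (H3) at $t=1$, and by (2) with $\xi=K^{-2}$,
$$r_K(1)\ge\tfrac12e^{-Cn}|\omega(1)|\,(8K^2)^{-Cn}\ge\vartheta^K\exp\big(-C\sqrt K\log^{3/2}K\big).$$
Lemma A.1 completes the proof. ∎

### A.5. Proof of Theorem 3.5

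**Upper bound on the error.** For $D\ge K^6$, use Theorem 3.3. For $D\le K^6$, use Theorem 3.2 with
$$M=\big\lfloor c_1\min\{\sqrt{K\log K},D\}\big\rfloor.$$
For a small enough constant $c_1$, this takes at most $K$ evaluations and satisfies $e^{-D}\le\rho^{-M}$. For large $K$ and $D$, the error is then at most $\rho^{-M/2}$. This suffices because $\log D\le6\log K$.

**Lower bound on the error.** The two constant fields $\pm e^{-D}(1,0,\dots,0)$ both permit the answer $0$ to every query. So $\mathcal E(K,D)\ge e^{-D}$. Theorem 3.4 gives $\mathcal E(K,D)\ge\mathcal E(K,\infty)\ge e^{-CK}$. These two bounds settle the ranges $D\le\sqrt K$ and $D\ge e^K$.

Let $\sqrt K\le D\le e^K$, and put $D'=K+D$. Then $K\le D'\le e^{2K}$ and $\log D'\le3\log D$. Given a sampler, modify it by replacing each query $(y,t)$ with $t<e^{-D'}$ by $(y,0)$. Theorem 3.1 supplies a field, $L$-Lipschitz in $t$, on which the modified sampler has error at least $\exp(-C\sqrt{K\log D})$.

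The exact answers it receives differ from the values at the original queries by at most $Le^{-D'}\le e^{-D}$. They are therefore permitted answers for the original sampler, which makes the same error. ∎
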